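# The Memory Threshold of Robust Regression via Online Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression with unlimited memory withstands adversarial corruption of any fraction of the responses below 1/2. This paper determines what remains possible when the features arrive online and cannot all be kept. For $k$-sparse regression with $p$ Gaussian features and $n=\Theta(k\log(ep/k))$ samples, the required memory jumps at the corruption ratio $\alpha_*\approx0.239$: 1) below $\alpha_*$, $\tilde O(k)$ bits suffice; 2) above $\alpha_*$, every algorithm with a constant number of passes needs $\tilde\Omega(pk)$ bits, nearly the whole data matrix, merely to find a vector correlated with the true coefficients; and 3) above $\alpha_*$, memory times passes is $\Omega(p)$ however many samples and passes are used. We also determine the exact error attainable with small memory at every corruption ratio, and the exact share of the signal that one-pass feature selection must lose. The lower bounds are unconditional and allow unlimited computation.

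## I. Introduction

Online feature selection addresses data whose features are too numerous to load at once. The learner sees them in sequence and retains only a few. Zhang et al. [1] asked whether regression coefficients can be recovered in this setting when an adversary also corrupts the responses. They proposed the RoOFS algorithm, analyzed its trimmed objective, and reported good recovery with up to 40% of the responses corrupted at random. Three basic questions remained: 1) *How much adversarial corruption can any online feature method tolerate?* 2) *What is the best possible error?* 3) *What is lost when a discarded feature never returns?*

Each difficulty is mild alone. Without corruption, a few passes and memory nearly linear in the sparsity suffice. Without a memory limit, every corruption ratio below 1/2 can be handled. A lower bound must therefore exploit their interaction. The adversary cannot erase the signal, and the learner may store arbitrary sketches of the features and process them in exponential time.

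We answer all three questions for Gaussian features. The critical ratio is
$$\alpha_*=\Pr\big(|N(0,1)|>\sqrt{2\log 2}\big)\approx0.239 .$$
This number is known as the breakdown point of one estimator, $L_1$ regression [2], [3]. We show that it limits every small-memory online feature algorithm. Our contributions are the following.

- *A sharp memory threshold.* Below $\alpha_*$, $\tilde O(k)$ bits suffice (Theorem 4). Above it, an algorithm with $M$ bits and $T$ passes needs
$$MT\ \ge\ \frac pC\max\Big\{1,\ k\Big(\frac{k}{Cn}\Big)^{CT}\Big\}$$
(Theorem 7). For $n=\Theta(k\log(ep/k))$ and constant $T$, this matches the size of the data matrix up to logarithmic factors. If also $k=\Theta(p)$, it is $\Omega(p^2)$.
- *The exact error.* At noise level $\sigma$ and corruption ratio $\alpha$, the best small-memory error is $\sigma b_*(\alpha)$, where $b_*$ is given by a scalar variational formula. The same memory lower bound applies to any algorithm that does better.
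- *The exact price of one pass.* Even without noise, one pass must miss a fraction $b_*/\sqrt{1+b_*^2}$ of the coefficient norm, and this is attainable (Theorem 8). The fraction is positive for every $\alpha>0$, however large $n$ is.

Section II reviews earlier work, and Section III fixes the model. Section IV describes the algorithm and the attack. Section V contains the proofs, and Section VI concludes.

## II. Related Work

### A. Robust Regression Model

Least median of squares attains breakdown point 1/2 [4], and hard thresholding gives efficient recovery at small corruption ratios [5]. Dwork, McSherry and Talwar [2] found the threshold $\alpha_*$ for $L_1$ decoding. Karmalkar and Price [3] extended it to sparse coefficients with $O(k\log(p/k))$ samples and showed that it is tight for that algorithm. Diakonikolas et al. [6] give minimax rates for contaminated responses with clean covariates, with hardness results for statistical query and low-degree methods. Our error formula is in the spirit of Huber's minimax bias theory [7]. None of these works limits memory.

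### B. Online Feature Selection

Grafting [8] and online substitution [9] handle streaming features without corruption, and RoOFS [1] adds an estimated uncorrupted set. Our algorithm combines substitution with a bounded score and the enlarged support of Jain, Tewari and Kar [10]. Its analysis is standard; the main novelty is the converse. For uncorrupted regression with features split over $D$ machines, Chen and Zhang [11] obtain matching communication bounds of order $Dn\log n$, with no polynomial dependence on $p$.

### C. Memory Lower Bounds

Most memory bounds for learning concern streams of *samples* [12]–[15]. The closest in form is by Pensia et al. [15], who prove one-pass bounds for sparse hidden directions under moment matching. Such bounds do not transfer to streams of features, where each item contains one coordinate of every sample. To our knowledge, no earlier result shows that response corruption forces large memory in the online feature model.

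We borrow three ideas. Lemma 2 uses the complex product of Salem and Zygmund [16]. Lemma 6 adapts the density-restoring arguments of [17], [18] to Gaussian matrices. Theorem 7 truncates large likelihood ratios, as in [13].

## III. Problem Formulation

The responses follow the model
$$y=X\beta^*+\varepsilon+u. \tag{1}$$
Here $X\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries, $\varepsilon\sim N(0,\sigma^2I)$, $\|\beta^*\|_0\le k$ and $\|\beta^*\|\le R$. An adversary who sees $X,\beta^*,\varepsilon$ chooses $u$ with $\|u\|_0\le\alpha n$, where $0<\alpha<1$. The learner knows $n,p,k,\alpha,\sigma,R$. Table I lists further notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $X_j$, $X_J$ | the $j$th feature (column); the columns in $J$ |
| $\Psi$ | retained feature set |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm; Frobenius norm |
| $\gamma$ | standard Gaussian measure, in any dimension |
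| $z,\xi$ | independent $N(0,1)$ variables |
| $\tilde O,\tilde\Omega$ | bounds up to polylogarithmic factors |

**Definition 1 (Online Feature Algorithm).** An *$(M,T)$-algorithm* reads $X_1,\dots,X_p$ in this order $T$ times and keeps an $M$-bit state between features. Each new state is an arbitrary measurable function of the old state, the time, the current feature, $y$ and a random tape. The output is a function of the last state, $y$ and the tape.

**Definition 2 (Hiding Cost).** For $b>0$, let
$$A(b)=\sup_{\psi,\lambda}\ \frac1\lambda\,\mathbb E\min\{z\psi(bz+\xi),\ \lambda-|z|\}, \tag{2}$$
where $\lambda>0$ and $\psi:\mathbb R\to[-1,1]$ is nondecreasing. Let $b_*(\alpha)=\inf\{b:A(b)>\alpha\}$, with $\inf\emptyset=\infty$.

Lemma 1 shows that $A(b)$ is the least corruption that makes the response $bz+\xi$ uninformative about the mean of $z$.

As a benchmark, storing $X$ solves the problem for every $\alpha<1/2$ once $n\ge C_\alpha k\log(ep/k)$. To see this, fix $\alpha<\alpha'<1/2$. The slabs $\{x:|\langle x,v\rangle|\le c\}$, over $2k$-sparse unit $v$, have VC dimension $O(k\log(ep/k))$. For small $c$, with high probability each slab therefore contains fewer than $(1-2\alpha')n$ rows. Hence any $k$-sparse vector with residuals $O(\sigma)$ on all but $\alpha'n$ rows lies within $O(\sigma)$ of $\beta^*$, and $\beta^*$ itself is such a vector. Rounding $X$ to logarithmic precision does not affect this, so one pass and $\tilde O(np)$ bits suffice.

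## IV. The Proposed Methodology

### A. Substitution with a Bounded Score

Fix $b>b_*(\alpha)$ and $\sigma>0$. Lemma 3 supplies a score $\psi$, applied coordinatewise, and a constant $c$. Set $K=\min\{p,\ k+\lceil1024k/c^4\rceil\}$.

> **Algorithm 1.** Start with $\beta^0=0$ and $R_0=\max\{R,\sigma b/(1-c)\}$. For $t=0,1,\dots$:
> 1. In one pass, accumulate $X\beta^t$. Write $r=(y-X\beta^t)/\sigma$.
> 2. In a second pass, compute $\tilde\beta_j=\beta^t_j+\frac{cR_t}{4n}\langle X_j,\psi(r)\rangle$ for each arriving feature. Maintain the set $\Psi$ of the $K$ largest $|\tilde\beta_j|$ by substitution.
> 3. Set $\beta^{t+1}=\tilde\beta_\Psi$ and $R_{t+1}=\max\{(1-c^2/16)R_t,\ \sigma b/(1-c)\}$.

### B. The Attack

Consider a noiseless standardized response $z$, and put $t_0=\sqrt{2\log2}$. The adversary keeps $z$ if $|z|\le t_0$ and otherwise substitutes a suitable value of the opposite sign. The result $w$ satisfies $\mathbb E[z\mid w]=0$, at cost $\alpha_*$.

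Next, the signal is spread over $B$ consecutive blocks of features, for a large constant $B$. A small further corruption makes the response *exactly independent of each block*. The information is still present, but it can be reached only by combining blocks through memory.

Let $\kappa=\lfloor k/B\rfloor$, $g=\lfloor p/(B\kappa)\rfloor$ and $m=\kappa g\ge p/(2B)$. Each block has $\kappa$ groups of $g$ features. A *transversal* contains one feature from each group. Let $\nu$ be the law of the unit vector $\theta\in\mathbb R^m$ with independent uniform entries $\pm\kappa^{-1/2}$ on a uniform transversal. Then $\mathbb E\theta\theta^\top=I/m$. The hard coefficients are
$$\beta^*=\frac R{\sqrt B}(\theta_1,\dots,\theta_B,0),\qquad\theta_1,\dots,\theta_B\sim\nu\ \text{independently}. \tag{3}$$

## V. Theoretical Analysis

### A. The Cost of Hiding

**Lemma 1.**

(i) The minimum of $\Pr(w\ne bz+\xi)$, over random variables $w$ with $\mathbb E[z\mid w]=0$, equals $A(b)$.

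(ii) Some $w$ has $\mathbb E[z\mid w]=0$ and $\Pr(w\ne z)=\alpha_*$.

(iii) $A$ is strictly increasing, $A(b)\le b/\pi$, and $A(b)\to\alpha_*$ as $b\to\infty$.

Consequently $b_*(\alpha)\ge\pi\alpha$, and $b_*(\alpha)$ is finite exactly when $\alpha<\alpha_*$. Moreover, $A(b)<\alpha$ for $b<b_*(\alpha)$, and $A(b)>\alpha$ for $b>b_*(\alpha)$.

*Proof.* (i) Put $Y=bz+\xi$. For all $\psi,\lambda,w$,
$$z\psi(w)\ge\min\{z\psi(Y),\lambda-|z|\}-\lambda\mathbf 1\{w\ne Y\}. \tag{4}$$
If $\mathbb E[z\mid w]=0$, taking expectations gives $\Pr(w\ne Y)\ge A(b)$.

For the converse, fix $\lambda$. For $a\in[-1,1]$, let $I_a=\{z:az+|z|\le\lambda\}=[-\lambda/(1-a),\lambda/(1+a)]$. The function $a\mapsto\mathbb E[\min\{az,\lambda-|z|\}\mid Y=v]$ has derivative
$$D(v,a)=\mathbb E[z\mathbf 1\{z\in I_a\}\mid Y=v],$$
which is continuous and strictly decreasing in $a$. Its maximizer $\psi(v)$ is therefore unique, odd in $v$ and continuous in $\lambda$. It is nondecreasing because $D(v,a)$ has the sign of $\mathbb E[z\mid z\in I_a,Y=v]$, which increases with $v$.

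Put $d(v)=D(v,\psi(v))$. Optimality gives $d(v)\psi(v)=|d(v)|$, and $d$ is odd and nonnegative on $(0,\infty)$. With $\mathcal E=\{z\notin I_{\psi(Y)}\}$, we obtain
$$\mathbb E\min\{z\psi(Y),\lambda-|z|\}=\Gamma(\lambda)+\lambda\Pr(\mathcal E),\qquad\Gamma(\lambda)=\mathbb E|d(Y)|-\mathbb E|z|\mathbf 1_{\mathcal E}.$$
The function $\Gamma$ is continuous, and $\Gamma\le\lambda-\mathbb E|z|<0$ for small $\lambda$. Since $\mathcal E\subseteq\{|z|>\lambda/2\}$, it tends to $\mathbb E|\mathbb E[z\mid Y]|>0$ as $\lambda\to\infty$. Choose a root $\lambda$. Then $\Pr(\mathcal E)\le A(b)$, and $\zeta:=\mathbb E|d(Y)|=\mathbb E|z|\mathbf 1_{\mathcal E}>0$.

Set $w=Y$ outside $\mathcal E$. On $\mathcal E$, draw $w$ from the law $2\zeta^{-1}|d(v)|P_Y(dv)$ on the half-line opposite in sign to $z$. By symmetry, each sign of $z$ carries half of $\zeta$, so
$$\mathbb E[z;\,w\in dv]=d(v)P_Y(dv)-\operatorname{sign}(v)|d(v)|P_Y(dv)=0 .$$
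This proves (i) and shows that the supremum in (2) is attained by a nonconstant $\psi$.

(ii) Use the same relabeling with $Y=z$, $\psi=\operatorname{sign}$ and $\lambda=2t_0$. Now $\mathcal E=\{|z|>t_0\}$ and $d(v)=v\mathbf 1\{|v|\le t_0\}$. We have $\Gamma=0$ because $e^{-t_0^2/2}=1/2$.

(iii) Take the optimal pair $(\psi,\lambda)$ for $b$. Increasing $b$ increases $z\psi(bz+\xi)$ pointwise. The increase is strict with positive probability on $\{|z|<\lambda/2\}$, where this term attains the minimum in (2). So $A$ is strictly increasing.

A maximal coupling of $bz+\xi$ with a standard normal independent of $z$ costs at most $b\,\mathbb E|z|/\sqrt{2\pi}=b/\pi$. Finally, $A(b)\le\sup_\lambda\lambda^{-1}\mathbb E\min\{|z|,\lambda-|z|\}\le\alpha_*$, by (ii) and (4) with $Y=z$, $\psi=\operatorname{sign}$. The pair $(\operatorname{sign},2t_0)$ approaches $\alpha_*$ as $b\to\infty$. ∎

The next lemma turns one vanishing conditional mean into exact independence. Exactness is what lets the lower bound hold for arbitrarily many samples.

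**Lemma 2.** Suppose $\mathbb E[z\mid w]=0$, and let $\delta>0$. Write $z=B^{-1/2}\sum_{\ell\le B}z_\ell$ with independent standard normal $z_\ell$, where $w$ is independent of $(z_\ell)_\ell$ given $z$. For all large $B$, there is $w'$ with $\Pr(w'\ne w)\le\delta$ that is independent of $z_\ell$ for each $\ell$.

*Proof.* Merge into one value all values of $w$ at which $\mathbb E[e^{2|z|}\mid w]$ exceeds a large constant. This costs at most $\delta/2$ and preserves $\mathbb E[z\mid w]=0$. We may thus assume $\mathbb E[e^{2|z|}\mid w]\le L$ for some finite $L$. Let $q$ be the law of $w$.

*Approximate independence.* Put $\rho=B^{-1/2}$, $r=B^{1/8}$ and $E=\{\max_\ell|z_\ell|\le r\}$. Let $w_1=w$ on $E$, and otherwise draw $w_1$ afresh from $q$. Given $z_\ell=x$, the variable $w_1$ has a density $1+f(v,x)$ with respect to $q$. For $|x|>r$ we have $f=0$. For $|x|\le r$,
$$1+f(v,x)=\mathbb E\big[\mathcal M(x,z)\Pr(E\mid z,z_1=x)\,\big|\,w=v\big]+\Pr(E^c\mid z_1=x),$$
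where
$$\mathcal M(x,z)=(1-\rho^2)^{-1/2}\exp\frac{2\rho xz-\rho^2(x^2+z^2)}{2(1-\rho^2)}.$$
The exponent is at most $|z|/2$, has magnitude $O(\rho r(1+z^2))$, and differs from $\rho xz$ by $O(\rho^2r^2(1+z^2))$. Hence
$$\mathcal M\le2e^{|z|/2},\qquad|\mathcal M-1-\rho xz|=O(\rho^2r^2e^{|z|}).$$
Given $z_1=x$ and $z$ with $|z|\le r$, each other coordinate is Gaussian with absolute mean and variance at most 1. So the events $E^c$ contribute $O(Be^{-(r-1)^2/2}+e^{-r})$. The term $\rho xz$ has conditional mean zero. Therefore $|f|\le\eta$ for some $\eta=O(B^{-3/4})$.

*Exact correction.* Let $\tilde f(v,x)=f(v,x)-\mathbb Ef(v,z_1)$. Then $|\tilde f|\le2\eta$, and $\int\tilde f(v,x)q(dv)=0$ for each $x$. With $a=2\eta\sqrt B=O(B^{-1/4})$, define
$$G(v)=a\operatorname{Im}\prod_{\ell\le B}\Big(1+\frac{\mathrm i\tilde f(v,z_\ell)}a\Big),\qquad\tilde G(v)=G(v)-\int G\,dq .$$
We have $|G|\le a(1+1/B)^{B/2}\le2a$, so $|\tilde G|\le4a$. The factors are independent with mean one, so $\mathbb E[\tilde G(v)\mid z_\ell]=\tilde f(v,z_\ell)$.

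With probability $1-4a$, set $w'=w_1$. Otherwise draw $w'$ from the $q$-density $1-(1-4a)\tilde G(v)/(4a)$, which is nonnegative and integrates to one. Given $z_\ell=x$, the density of $w'$ is
$$1+(1-4a)(f-\tilde f)(v,x)=1+(1-4a)\mathbb Ef(v,z_1),$$
which does not depend on $x$. The additional cost $\Pr(E^c)+4a$ tends to zero. ∎

### B. Recovery with Small Memory

**Lemma 3.** Let $b>b_*(\alpha)$. There are a nondecreasing Lipschitz $\psi:\mathbb R\to[-1,1]$ and constants $c\in(0,1)$, $C$ with the following property. If $k'\le p$ and $n\ge Ck'\log(ep/k')$, then with probability $1-Ce^{-n/C}$ these statements hold for all $k'$-sparse unit vectors $v$:

(i) $\|Xv\|\le2\sqrt n$.

(ii) If $\sigma>0$, $b'\ge b$, and $r$ agrees with $b'Xv+\varepsilon/\sigma$ outside $\alpha n$ rows, then $\langle Xv,\psi(r)\rangle\ge cn$.

(iii) If $\sigma=0$, $\|\beta^*\|^2=1+b^2$ and $\langle v,\beta^*\rangle=b$, then $\langle Xv,\psi(y)\rangle\ge cn$.

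*Proof.* Part (i) is the standard sparse singular value bound. For the rest, choose $(\psi,\lambda)$ with value above $\alpha$ in (2). After smoothing, we may assume $\psi$ is Lipschitz. Let $\bar z$ be $z$ clipped to $[-L,L]$, and put
$$f(z,Y)=\min\{\lambda,\ |\bar z|+\bar z\psi(Y)\}-|z|\ \le\ \min\{z\psi(Y),\lambda-|z|\}.$$
This function is Lipschitz and vanishes at $z=0$. For large $L$ and some $c>0$, it satisfies $\mathbb Ef(z,bz+\xi)\ge\lambda\alpha+2c$.

Set $z_i=(Xv)_i$. Set $Y_i=bz_i+\varepsilon_i/\sigma$ in case (ii), and $Y_i=(X\beta^*)_i$ in case (iii). In both cases $(z_i,Y_i)$ has the law of $(z,bz+\xi)$. Symmetrization and the contraction principle [19] give
$$\mathbb E\sup_v\Big|\frac1n\sum_if(z_i,Y_i)-\mathbb Ef\Big|=O\Big(\sqrt{k'\log(ep/k')/n}\Big).$$
The supremum is an $O(n^{-1/2})$-Lipschitz function of the Gaussian data, so it is at most $c$ with the stated probability. On a clean row, the summand in (ii) or (iii) is at least $f(z_i,Y_i)$; in (ii) this uses monotonicity of $\psi$. On a corrupted row it is at least $-|z_i|\ge f(z_i,Y_i)-\lambda$. Summing proves the claims. ∎

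**Theorem 4.** Let $\alpha<\alpha_*$, $b_1>b_*(\alpha)$ and $\sigma>0$. There is $C=C(\alpha,b_1)$ such that, if $n\ge Ck\log(ep/k)$, Algorithm 1 attains $\|\hat\beta-\beta^*\|\le\sigma b_1$ with probability $1-Ce^{-n/C}$. It uses $O(\log(2+R/\sigma))$ passes and $O(n\log(np(2+R/\sigma)))$ bits.

*Proof.* Choose $b\in(b_*(\alpha),b_1)$, and decrease $c$ until $b/(1-c)\le b_1$. Apply Lemma 3 with $k'=\min\{p,2K+k\}$. We show by induction that $\Delta=\beta^*-\beta^t$ has norm at most $R_t$.

Let $s=X^\top\psi(r)/n$ and $\eta=cR_t/4$. Let $I$ be the union of $\Psi$ and the supports of $\beta^t$ and $\beta^*$. Part (i) gives $\|s_I\|\le2$. If $\|\Delta\|\ge\sigma b$, part (ii) gives
$$\|\Delta-\eta s_I\|^2\le\|\Delta\|^2-2\eta c\|\Delta\|+4\eta^2\le(1-c^2/4)R_t^2,$$
by convexity in $\|\Delta\|\in[0,R_t]$. Otherwise $\|\Delta-\eta s_I\|\le(1-c)R_t+cR_t/2$. In both cases this norm is at most $(1-c^2/8)R_t$.

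The entries of $X$ are bounded by $2\sqrt n$, and $\psi$ is Lipschitz. The stated logarithmic precision therefore makes the rounding error in $\tilde\beta$ at most $c^2R_t/32$ in norm. Thus $e:=\|(\tilde\beta-\beta^*)_I\|\le(1-3c^2/32)R_t$.

If $K<p$, the set $\Psi$ contains at least $K-k$ coordinates outside the true support. Each discarded $|\tilde\beta_j|$ is then at most $e/\sqrt{K-k}$, and at most $k$ true coordinates are discarded. Hence
$$\|\beta^{t+1}-\beta^*\|\le(1+c^2/32)e\le(1-c^2/16)R_t\le R_{t+1}.$$
If $K=p$, nothing is discarded and the same bound holds. The algorithm stores $O(n+K)$ numbers, and $R_t$ decreases geometrically to $\sigma b/(1-c)$. ∎

At $n=\Theta(k\log(ep/k))$, the memory is $\tilde O(k)$. If $\sigma=0$, adding artificial noise from the tape gives any desired accuracy in logarithmically many passes.

### C. The Memory Lower Bound

We first show that few messages' worth of conditioning cannot make the projection $X\theta$ strongly non-Gaussian, except for very rare $\theta$. In Lemmas 5 and 6, matrices have $m$ columns, $J$ ranges over transversals, and $n\ge\kappa\log(eg)$. Let
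$$\mathcal T=\{X\in\mathbb R^{n\times m}:\|X_J\|\le4\sqrt n\text{ for all }J\}.$$
This set is closed and convex. The Gaussian operator norm bound and a union bound give $\gamma(\mathcal T^c)\le g^\kappa e^{-2n}\le e^{-n}$.

We use the entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. For a law $P$ on $\mathbb R^n$ or on matrices, it implies
$$\|\mathbb E_Pw\|_F^2\le2\,\mathrm{KL}(P\|\gamma),\qquad\text{and on }\mathbb R^n,\quad\mathbb E_P\|w\|^2\le2n+4\,\mathrm{KL}(P\|\gamma). \tag{5}$$

**Lemma 5.** If $\|V_J\|^2\le a$ for all $J$, then every law $\nu'$ on the support of $\nu$ satisfies
$$\mathbb E_{\nu'}\|V\theta\|^2\le4\|V\|_F^2/m+4a\,\mathrm{KL}(\nu'\|\nu)/\kappa .$$

*Proof.* Let $s$ be a uniform sign vector and $G$ a standard Gaussian vector. For fixed $J$,
$$\mathbb E_se^{\|V_Js\|^2/(4a)}=\mathbb E_{s,G}e^{\langle G,V_Js\rangle/\sqrt{2a}}\le\det\Big(I-\frac{V_JV_J^\top}{2a}\Big)^{-1/2}\le e^{\|V_J\|_F^2/(2a)}.$$
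Average over the independent choices in $J$, using $e^x\le1+2x$ on $[0,1]$. This gives $\log\mathbb E_\nu e^{\kappa\|V\theta\|^2/(4a)}\le\|V\|_F^2/(ga)$. The entropy inequality finishes the proof. ∎

**Lemma 6.** Let $1\le h\le\kappa/64$ be an integer. For each $\theta$, let $Z_\theta\subseteq\mathbb R^n$ be a Borel set with $\gamma(Z_\theta)\le e^{-1000nh/\kappa}$. Then
$$S=\{X\in\mathcal T:\ \nu\{\theta:X\theta\in Z_\theta\}\ge e^{-h}\}$$
satisfies $\gamma(S)\le e^{-gh^2}$.

*Proof.* Put $D=gh$, and suppose that $\gamma(S)>e^{-Dh}$. Draw $X$ from $\gamma$ conditioned on $S$. Let $\nu_X$ be $\nu$ conditioned on $X\theta\in Z_\theta$, so that $\mathrm{KL}(\nu_X\|\nu)\le h$.

*Revealing projections.* We successively reveal pairs $(v,Xv)$. Let $\mathcal H$ be the history and $\Pi$ the projection onto the span of the revealed $v$. Let $W=\mathbb E[X\mid\mathcal H]$, and let $\gamma_{\mathcal H}$ be $\gamma$ conditioned on the revealed linear equations. Define
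$$\Phi=\mathbb E\,\mathrm{KL}(\operatorname{Law}(X\mid\mathcal H)\,\|\,\gamma_{\mathcal H})\ge0 .$$
Initially $\Phi<Dh$. Once $v$ is known, the chain rule shows that revealing $Xv$ lowers $\Phi$ by
$$d=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Xv\mid\mathcal H,v)\,\big\|\,N(X\Pi v,\|\Pi^\perp v\|^2I)\big).$$
There are two possible moves.

1. Take $v$ to be a top right singular vector of $W\Pi^\perp$ in the range of $\Pi^\perp$, or $v=0$ if $W\Pi^\perp=0$. This choice is determined by $\mathcal H$. By (5), $d\ge\frac12\mathbb E\|W\Pi^\perp\|^2$.
2. Take $v$ to be a fresh sample $\theta\sim\nu_X$. Revealing $\theta$ first raises $\Phi$ by $I(X;\theta\mid\mathcal H)\le h$.

As long as some move lowers $\Phi$ by at least $h$ overall, make it. Since $\Phi$ is a number, the sequence of move types is deterministic, and it ends after fewer than $D$ moves. At the end,
$$\mathbb E\|W\Pi^\perp\|^2\le2h,\qquad d\le2h\ \text{ for a further move of type 2}. \tag{6}$$

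*The revealed part is small.* The values $d$ of the completed moves sum to at most $2Dh$. Apply (5) to $Xv'$, where $v'$ is the unit vector along $\Pi^\perp v$ in each move. Summing gives $\mathbb E\|X\Pi\|_F^2\le2nD+8Dh$. Also $\mathbb E\|W\Pi^\perp\|_F^2\le2\Phi\le2Dh$. Since $W\Pi=X\Pi$ and $h\le n$, we get $\mathbb E\|W\|_F^2\le12nD$.

Draw a fresh $\theta\sim\nu_X$. Its law given $\mathcal H$ has divergence at most $h$ from $\nu$, and $W\in\mathcal T$ by convexity. Lemma 5 and $D/m=h/\kappa$ give
$$\mathbb E\|W\theta\|^2\le112nh/\kappa,\qquad\mathbb E\|\Pi\theta\|^2\le8h/\kappa .$$
Put $\mu=X\Pi\theta=W\theta-W\Pi^\perp\theta$ and $\omega=\|\Pi\theta\|^2$. By (6), $\mathbb E\|\mu\|^2\le228nh/\kappa$.

*Contradiction.* By Markov's inequality, some realization of $(\mathcal H,\theta)$ satisfies all of
$$\|\mu\|^2\le912nh/\kappa,\qquad\omega\le32h/\kappa\le\tfrac12,\qquad\mathrm{KL}(\operatorname{Law}(X\theta\mid\mathcal H,\theta)\,\|\,\mathcal N)\le8h,$$
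where $\mathcal N=N(\mu,(1-\omega)I)$. This conditional law is supported on $Z_\theta$, so $\mathcal N(Z_\theta)\ge e^{-8h}$. By Cauchy–Schwarz,
$$e^{-16h}\le\gamma(Z_\theta)\int\Big(\frac{d\mathcal N}{d\gamma}\Big)^2d\gamma=\gamma(Z_\theta)(1-\omega^2)^{-n/2}e^{\|\mu\|^2/(1+\omega)}\le\gamma(Z_\theta)e^{928nh/\kappa}.$$
Thus $\gamma(Z_\theta)\ge e^{-944nh/\kappa}$, contrary to the hypothesis. ∎

We also use the entropy form of the geometric Brascamp–Lieb inequality [20], [21]. Because $\theta\sim\nu$ is a unit vector with $\mathbb E\theta\theta^\top=I/m$, every random $X\in\mathbb R^{n\times m}$ independent of $\theta$ satisfies
$$\mathbb E_\theta\,\mathrm{KL}(\operatorname{Law}(X\theta\mid\theta)\,\|\,\gamma)\le\mathrm{KL}(\operatorname{Law}(X)\,\|\,\gamma)/m. \tag{7}$$

**Theorem 7.** Fix $\delta\in(0,1)$ and $R>0$. Assume either

(a) $\alpha>\alpha_*$ and $\sigma\ge0$; or

(b) $\sigma>0$ and $R=\sigma b$ with $b<b_*(\alpha)$.

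There is a constant $C$, depending only on $\alpha,\delta$ and, in case (b), on $b$, with the following property. For $C\le k\le p$ and $n\ge k\log(ep/k)$, there are a distribution of $k$-sparse $\beta^*$ of norm $R$ and an adversary that defeat every $(M,T)$-algorithm with
$$MT\le\frac pC\max\Big\{1,\ k\Big(\frac k{Cn}\Big)^{CT}\Big\}. \tag{8}$$
Namely, if it outputs a vector $\hat\beta$ and a set $\Psi$ of at most $\delta p/16$ features, then with probability at least $1-\delta$,
$$|\langle\hat\beta,\beta^*\rangle|\le\delta\|\hat\beta\|\|\beta^*\|\qquad\text{and}\qquad\|\beta^*_\Psi\|^2\le\delta\|\beta^*\|^2. \tag{9}$$
This remains true if the algorithm is given $\varepsilon$ and $X\beta^*$ after its last pass.

*Proof.* **The instance.** Use (3). Let $X^{(\ell)}$ be block $\ell$, and let $\mathbf z_\ell=X^{(\ell)}\theta_\ell\in\mathbb R^n$. Apply Lemmas 1 and 2 independently in each row, with a constant $B\ge2$. Output $y=Rw'+\varepsilon$ in case (a). In case (b), take $\varepsilon=\sigma\xi$ and output $y=\sigma w'$. Each row is then corrupted with a fixed probability $\alpha'<\alpha$, and
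$$y\text{ is independent of }\mathbf z_\ell\text{ for each }\ell. \tag{10}$$
The adversary abstains if it would exceed its budget. This changes probabilities by at most $e^{-2(\alpha-\alpha')^2n}\le\delta/4$, so we analyze the law $P$ without abstention.

Under $P$, the vector $\theta=(\theta_\ell)_\ell$ is independent of $(\mathbf z,\varepsilon,y)$. Given all of these, the blocks are independent Gaussian matrices conditioned on $X^{(\ell)}\theta_\ell=\mathbf z_\ell$. Fix the random tape and the unused features. Note that $n\ge\kappa\log(eg)$, since $\kappa\le k/2$ and $g\le2p/k$.

**A reference law.** The states at the ends of the blocks form a transcript $\tau$ of $N=BT$ messages of $M$ bits. Given $y$, the inputs producing a given prefix form a product set $S_1\times\dots\times S_B$. Each message changes only the factor of the block just read. Define
$$Q(\tau\mid y)=\prod_\ell\gamma(S_\ell),\qquad F_\ell=\frac{\gamma(S_\ell\mid X^{(\ell)}\theta_\ell=\mathbf z_\ell)}{\gamma(S_\ell)} .$$
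As a function of $\mathbf z_\ell$, $F_\ell$ is the $\gamma$-density of $X\theta_\ell$ when $X$ is drawn from $\gamma$ conditioned on $S_\ell$. By (10), each block is standard Gaussian given $y$, so transcripts with $Q(\tau\mid y)=0$ can be ignored.

Let $P_0$ draw $(\theta,\mathbf z,\varepsilon,y)$ as $P$ does, and then draw $\tau$ from $Q(\cdot\mid y)$. On these variables,
$$dP/dP_0=\prod_\ell F_\ell. \tag{11}$$
Under $P_0$, the output is independent of $\theta$, even when it uses $\varepsilon$ and $X\beta^*$. Call the failure of (9) a *success*. Hoeffding's inequality for the signs and Chernoff's bound for the support give
$$P_0(\text{success})\le2e^{-\delta^2B\kappa/2}+e^{-\delta B\kappa}\le3e^{-\delta^2B\kappa/2}. \tag{12}$$

**Case 1: $MT\le p/C$.** Write $\mathbb E_0$ for expectation under $P_0$. By (11),
$$\mathrm{TV}(P,P_0)=\mathbb E_0\Big(1-\prod_\ell F_\ell\Big)_+\le\sum_\ell\mathbb E_0(1-F_\ell)_+ .$$
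By (10), under $P_0$ each $\mathbf z_\ell$ is standard Gaussian given $(\theta,y,\tau)$. The $\ell$th term is therefore $\mathbb E_0\mathrm{TV}(F_\ell\gamma,\gamma)$. Pinsker's inequality and (7) bound it by $\big(\mathbb E_0\log(1/\gamma(S_\ell))/(2m)\big)^{1/2}$.

The sum $\sum_\ell\mathbb E_0\log(1/\gamma(S_\ell))$ is the conditional entropy of $\tau$ under $P_0$, which is at most $NM$. Hence
$$\mathrm{TV}(P,P_0)\le B\sqrt{MT/(2m)}\le\sqrt{B^3/C}.$$
Together with (12), this proves the claim for large $C$.

**Case 2: the second term in (8) is the larger.** Define
$$\Lambda=\Big\lceil\frac{2000Bn}\kappa\Big\rceil,\quad h_1=\Big\lfloor\frac{\delta^2\kappa}{64\Lambda^N}\Big\rfloor,\quad h_t=\Lambda^{t-1}h_1,\quad H_t=\frac{1000nh_t}\kappa,\quad H_0=0 .$$
Then $BH_{t-1}\le h_t/2$ and $h_{N+1}\le\delta^2\kappa/64$.

For large $C$ we have $k>(Cn/k)^{CT}\ge C\Lambda^{2N}$. So $h_1$ exceeds any prescribed constant, and $h_1\ge\delta^2\kappa/(128\Lambda^N)$. By (8),
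$$NM\le\frac{Bpk}{C^2\Lambda^{2N}}\le\frac{\delta^4pk}{2^{17}B^2\Lambda^{2N}}\le\frac{gh_1^2}2. \tag{13}$$

Say that message $t$, sent after block $\ell$, is *large* if $F_\ell>e^{H_t}$ for the prefix ending at that message. We bound the probability that message $t$ is the first large one.

Condition on $y$. For each prefix $\tau$ of length $t$, let $Z^\tau_{\theta_\ell}=\{\mathbf z_\ell:F_\ell>e^{H_t}\}$. Markov's inequality gives $\gamma(Z^\tau_{\theta_\ell})\le e^{-H_t}$. If no earlier message is large, every other factor in (11) is at most $e^{H_{t-1}}$, because it has not changed since its block was last read. Bound these factors, and integrate $\mathbf z_\ell$ using (10). The probability in question is at most
$$e^{BH_{t-1}}\sum_\tau Q(\tau\mid y)\Pr_{X\sim\gamma(\cdot\mid S_\ell),\ \theta_\ell\sim\nu}\big(X\theta_\ell\in Z^\tau_{\theta_\ell}\big).$$
The sum equals the expectation of $\nu\{\theta_\ell:X^{(\ell)}\theta_\ell\in Z^\tau_{\theta_\ell}\}$ when the algorithm runs on independent Gaussian blocks. Apply Lemma 6 to each of the at most $2^{NM}$ prefixes. By (13), the sum is at most
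$$e^{-h_t}+e^{-n}+2^{NM}e^{-gh_t^2}\le3e^{-h_t}.$$
So message $t$ is the first large one with probability at most $3e^{-h_t/2}$. These bounds sum to at most $6e^{-h_1/2}$.

If no message is large, (11) is at most $e^{BH_N}\le e^{\delta^2\kappa/128}$. With (12), we conclude that
$$P(\text{success})\le6e^{-h_1/2}+3e^{-\delta^2\kappa/4}\le\delta/2 .\qquad∎$$

The first inequality in (9) forces $\|\hat\beta-\beta^*\|\ge\sqrt{1-\delta^2}\,R$. Theorems 4 and 7 therefore identify $\sigma b_*(\alpha)$ as the optimal error in the small-memory regime. Above $\alpha_*$, this error is unbounded even without noise.

### D. One Pass

The setting of [1] has a single pass. Here the later features act as noise that conceals the earlier ones. Let $\rho_*(\alpha)=b_*(\alpha)/\sqrt{1+b_*(\alpha)^2}$, with $\rho_*(\alpha)=1$ for $\alpha\ge\alpha_*$.

**Theorem 8.** Let $\sigma=0$, let $\|\beta^*\|=R$ be known, and fix $\rho\in(0,1)$. The constants below depend only on $\alpha$ and $\rho$.

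(i) If $\rho>\rho_*(\alpha)$ and $n\ge Ck\log(ep/k)$, one pass with $O(k\log p)$ bits retains a set $\Psi$ of $O(k)$ features with $\|\beta^*_{\Psi^c}\|\le\rho R$, with probability $1-Ce^{-n/C}$.

(ii) Let $\rho<\rho_*(\alpha)$, $k\ge C$ and $n\ge k\log(ep/k)$. Suppose an $(M,1)$-algorithm satisfies (8) and retains at most $p/C$ features. Then on some instance, with probability at least $0.99$, both $\|\beta^*_{\Psi^c}\|$ and $\|\hat\beta-\beta^*\|$ exceed $\rho R$.

*Proof.* (i) Put $b=\rho/\sqrt{1-\rho^2}>b_*(\alpha)$, and rescale so that $R^2=1+b^2$. Then $\rho R=b$. Let $K=\lceil16(k+1)/c^2\rceil$. If $p\le K+k$, retain everything. Otherwise compute $s_j=\langle X_j,\psi(y)\rangle/n$ to precision $c/(8\sqrt p)$, and retain the $K$ largest in magnitude.

Suppose $\|\beta^*_{\Psi^c}\|>b$. Using one spare coordinate, we can find a $(k+1)$-sparse unit vector $v$ supported outside $\Psi$ with $\langle v,\beta^*\rangle=b$. Lemma 3 with $k'=K$ gives $\|s_\Psi\|\le2$ and
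$$c\le\langle s,v\rangle\le\sqrt{k+1}\Big(\frac2{\sqrt K}+\frac c{4\sqrt p}\Big)\le\frac{3c}4,$$
a contradiction.

(ii) Choose $b<b_*(\alpha)$ and $\delta\le0.01$ with $(1-\delta)b^2>\rho^2(1+b^2)$, and rescale so that $R^2=1+b^2$. On the first $p-1$ features, use the instance of Theorem 7(b) with sparsity $k-1$, norm $b$ and noise level 1. Let the last feature be its noise vector $\varepsilon$, with coefficient 1. This is a noiseless instance of norm $R$.

Reading the last feature amounts to receiving $\varepsilon$ after the pass, which Theorem 7 allows. By (9), both errors are at least $\sqrt{1-\delta}\,b>\rho R$. ∎

These bounds apply to methods such as RoOFS whenever their retained features, stored at finite precision, fit within (8). They do not conflict with the experiments in [1], where the corrupted rows were chosen at random.

## VI. Conclusion

For Gaussian online features, the breakdown point of small-memory regression is $\alpha_*\approx0.239$, compared with 1/2 when the data can be stored. Below this ratio, substitution with a bounded score attains the optimal error. Above it, the responses can be made independent of every block of features, and a constant-pass learner at the optimal sample size must keep nearly the whole matrix. In one pass, any positive corruption ratio already causes an irreducible loss.

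Two limitations remain. The factor $k$ in (8) decays exponentially with the number of passes, so for many passes we prove only $MT=\Omega(p)$. Also, the upper bounds assume isotropic Gaussian features and a known scale.
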